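# Lower bounds on the bias of stochastic gradient Langevin methods via nearly flat corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Wasserstein-1 complexity bound of Paulin and Whalley for stochastic gradient UBU, the noise variance is multiplied by the square root of the condition number $\kappa=L/m$. We show that this factor cannot be removed, and we determine how much of it is needed. Consider $m$-strongly convex, $L$-smooth potentials in any dimension $d\ge2$, friction $\gamma\ge\sqrt{8L}$, and gradient noise with target-averaged variance $\sigma_2^2$ and Jacobian variance at most $C_G$. The worst-case coefficient of the stepsize in the $W_1$ bias of the position, as the stepsize tends to zero, is
$$\frac{\sigma_2^2K}{\gamma\sqrt m},\qquad K=\min\Big\{\sqrt\kappa,\ \Big(1+\frac{C_G}{m\sigma_2^2}\Big)^{1/4}\Big\},$$
up to a factor $\mathcal O(\log(eK))$. For large $K$, the lower bound is an error in the posterior mean of a logistic regression with three observations. When $C_G/(m\sigma_2^2)\ge e^\kappa$, the logarithmic gap disappears. We also prove that the $q$-th noise moment controls this coefficient uniformly in $\kappa$ if and only if $q\ge4$.

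**Keywords:** stochastic gradient MCMC; kinetic Langevin dynamics; lower bounds; condition number; Poisson equation

## 1 Introduction

Many sampling algorithms for a target $\pi(dx)\propto e^{-V(x)}dx$ on $\mathbb R^d$ discretise the kinetic Langevin dynamics
$$dx_t=v_t\,dt,\qquad dv_t=-\nabla V(x_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma}\,dW_t,\tag{1}$$
which preserves $\overline\pi=\pi\otimes\mathcal N(0,I_d)$. When $\nabla V$ is replaced by a cheap unbiased estimate, the invariant measure moves. The size of this shift limits the stepsize, and so governs the cost of an accurate sample.

Paulin and Whalley (2026a) proved that the shift is of first order in the stepsize for the stochastic gradient UBU scheme (SG-UBU). Their $W_1$ bound needs only two moments of the noise. With the notation below and $C_G\lesssim L^2$, it gives a small accuracy $\varepsilon$ in $\sqrt mW_1$ after
$$\widetilde{\mathcal O}\Big(\frac{\kappa^{3/2}\sqrt d}{\varepsilon}+\frac{\sqrt\kappa\,\sigma_2^2}{m\varepsilon}\Big)\tag{2}$$
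iterations. Gaussian calculations suggest that the second term should be $\sigma_2^2/(m\varepsilon)$, so one might suspect that $\sqrt\kappa$ is an artefact of the proof. We show that it is a property of the algorithm.

### 1.1 Discretised dynamics and earlier work

We use the assumptions of Paulin and Whalley (2026a).

**Assumption 1.1.** The potential $V$ is $C^2$, and the eigenvalues of $\nabla^2V$ lie in $[m,L]$ with $m>0$. Put $\kappa=L/m$.

**Assumption 1.2.** The stochastic gradient $\mathcal G(x,\omega)=\nabla V(x)+R(x,\omega)$ is $C^1$ in $x$, and for all $x$,
$$\mathbb ER(x,\omega)=0,\qquad \mathbb E\|D_xR(x,\omega)\|_{\rm op}^2\le C_G.$$
With $\sigma_q=(\int\mathbb E\|R(x,\omega)\|^q\,\pi(dx))^{1/q}$, we have $\sigma_2<\infty$.

Write $\Sigma(x)=\mathbb E[RR^\top]$ and $\sigma(x)=\sqrt{\operatorname{tr}\Sigma(x)}$. By Minkowski's inequality, $\sigma$ is $\sqrt{C_G}$-Lipschitz.

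**Stochastic gradient UBU.** One step of size $h$ has three parts. It runs (1) without the force for time $h/2$, replaces $v$ by $v-h\mathcal G(x,\omega)$ with a fresh $\omega$, and runs the force-free dynamics for another $h/2$. Let $P_h$ be its kernel. Unless stated otherwise,
$$\gamma\ge\sqrt{8L},\qquad h<\min\Big\{\frac1{2\gamma},\frac{7mL}{32C_G\gamma}\Big\}.\tag{3}$$
Under (3), synchronously coupled chains contract in mean square by the factor $1-\frac{mh}{4\gamma}+\frac{8h^2C_G}{7L}$ per step, in a norm independent of $h$. There is a unique invariant law with finite second moment (Paulin and Whalley, 2026a, Proposition 2.14). We denote its position marginal by $\pi_h$. At $\gamma=\sqrt{8L}$, Theorem 2.15 and Corollary 2.16(i) of that paper give
$$\limsup_{h\to0}\frac{W_1(\pi_h,\pi)}h\lesssim\frac{L\sqrt d+\sqrt{C_Gd}+\sigma_2^2}{m}.\tag{4}$$

**Known lower bounds.** Paulin and Whalley (2026a) show that the rate $h\sqrt d$ is attained for a standard Gaussian target. For overdamped stochastic gradient Langevin dynamics (SGLD), Paulin and Whalley (2026b) bound the noise contribution to $\sqrt mW_2$ by $h\sigma_4^2/2$. They also show, using rare spikes, that $\sigma_2$ alone gives no uniform first-order $W_2$ bound. All these examples have $\kappa=1$.

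For uniformly bounded variance $\sigma^2$ and accuracy in total variation, Chen et al. (2026) prove that every algorithm needs $\Omega(\sigma^2/(m\varepsilon))$ queries. Ou and Wang (2026) attain this in fixed dimension, up to an additive $\log(1+\kappa)$. None of these results produces a power of $\kappa$ in front of the variance.

**Bias expansions.** Expressing the leading bias through a Poisson equation goes back to Talay and Tubaro (1990); for stochastic gradients see Vollmer et al. (2016) and Lu et al. (2025). The closest result is that of Ye and Zhang (2026), who identify the limit of $W_1/h$ for SG-UBU. They allow some non-convexity, but need three bounded derivatives and a friction at least of order $L/\sqrt m$. Their constants depend in an unspecified way on the curvature and friction. We extend their formula to the present assumptions, and our main contribution is to determine how large it can be.

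## 2 Main results

Throughout, $c,C>0$ are universal constants unless stated otherwise, and $A:B=\operatorname{tr}(A^\top B)$. For $\sigma_2>0$ define
$$\Lambda=\frac{C_G}{m\sigma_2^2},\qquad K=\min\{\sqrt\kappa,\,(1+\Lambda)^{1/4}\}.$$

### 2.1 The first-order bias

Let $Q_t$ and $\mathcal L$ be the semigroup and generator of (1). For a 1-Lipschitz function $f$ of the position, put $\bar f=f-\pi(f)$ and
$$u=\int_0^\infty Q_t\bar f\,dt,\qquad M(x)=\mathbb E_v\big[(vv^\top-I_d)\,u(x,v)\big],\qquad \beta(f)=\frac12\int\Sigma:M\,d\pi.$$
Here $\mathbb E_v$ averages over $v\sim\mathcal N(0,I_d)$. For smooth $u$, we have $M=\mathbb E_v\nabla_v^2u$.

**Proposition 2.1.** Under Assumptions 1.1–1.2 and (3), $(\pi_h(f)-\pi(f))/h\to\beta(f)$ as $h\to0$, uniformly over 1-Lipschitz $f$. Consequently
$$\mathsf B:=\lim_{h\to0}\frac{W_1(\pi_h,\pi)}h=\sup_f|\beta(f)|.$$

The proof is in Appendix C.

### 2.2 Lower and upper bounds

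**Theorem 2.2.** Fix $d\ge2$, $0<m\le L$, $C_G\ge0$ and $\sigma_2>0$. There is a pair $(V,\mathcal G)$ satisfying Assumptions 1.1–1.2 with these parameters such that, for every $\gamma\ge\sqrt{8L}$,
$$\mathsf B\ \ge\ c\,\frac{\sigma_2^2}{\gamma\sqrt m}\,\frac K{\log(eK)}.$$
If $\Lambda\ge e^\kappa$, the logarithm can be omitted and $d=1$ is allowed.

When $K$ exceeds a universal constant, $\pi$ can be taken to be a logistic regression posterior with a Gaussian prior and at most three observations. The noise then comes from subsampling one observation, and the lower bound holds for the error in the posterior mean.

**Theorem 2.3.** In every dimension, under Assumptions 1.1–1.2 and for $\gamma\ge\sqrt{8L}$,
$$\mathsf B\ \le\ \frac{\sigma_2^2}{\gamma\sqrt m}\,\min\big\{15\sqrt\kappa,\ 2+3\Lambda^{1/4}\big\}.$$

These theorems are proved in Appendices B and A respectively.

**Remark 2.4.** Take $\gamma=\sqrt{8L}$, fix $\Lambda$, and let $\sigma_2$ be large enough that the last term dominates (4). Then the whole of (4) is attained within a factor $C\log(e\kappa)$ if $\Lambda\ge\kappa^2$. It is attained within a universal constant if $\Lambda\ge e^\kappa$. For $\Lambda\ll\kappa^2$, Theorem 2.3 improves (4), and the exponent $1/4$ cannot be lowered.

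### 2.3 Moments and iteration complexity

The results in this subsection and the next are proved in Appendix D.

**Corollary 2.5.** Let $2\le q\le4$, $d\ge2$ and $\gamma\ge\sqrt{8L}$. Taking the supremum over all pairs satisfying Assumptions 1.1–1.2 with $0<\sigma_q<\infty$ and any finite $C_G$,
$$c\,\frac{\kappa^{2/q-1/2}}{\log(e\kappa)}\ \le\ \sup\frac{\gamma\sqrt m\,\mathsf B}{\sigma_q^2}\ \le\ 15\,\kappa^{2/q-1/2}.$$

Since $\sigma_q$ increases with $q$, this supremum is bounded in $\kappa$ exactly when $q\ge4$.

**Corollary 2.6.** Fix the parameters of Theorem 2.2 and $\gamma\ge\sqrt{8L}$. Consider all pairs with these $d,m,L,C_G$ and noise level at most $\sigma_2$. Start SG-UBU from $\overline\pi$ with the position translated by any vector of length at most $m^{-1/2}$. Suppose that a stepsize $h_\varepsilon$ satisfying (3) gives position error at most $\varepsilon$ in $\sqrt mW_1$, from iteration $n_\varepsilon$ onwards, in all these cases. Then
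$$\liminf_{\varepsilon\to0}\frac{\varepsilon\,n_\varepsilon}{\log(1/\varepsilon)}\ \ge\ c\,\frac{\sigma_2^2}m\,\frac K{\log(eK)}.$$

Conversely, for each fixed pair and all sufficiently small $\varepsilon$, Theorem 2.3 and the contraction show that $CK\sigma_2^2(m\varepsilon)^{-1}\log(1/\varepsilon)$ iterations suffice. In the setting of (2), with $C_G=L^2$ and $\sigma_2^2\ge m$,
$$K\,\frac{\sigma_2^2}m\asymp\frac{\sigma_2^2}m+\sqrt\kappa\,\Big(\frac{\sigma_2^2}m\Big)^{3/4}.$$
At $\sigma_2^2=L$ this has order $\kappa^{5/4}$. Hence (2) cannot be improved to $C(\kappa\sqrt d+\sigma_2^2/m)\,\varepsilon^{-1}\log(1/\varepsilon)$ under (3), even for $d=2$.

### 2.4 Overdamped dynamics and low friction

The obstruction also affects SGLD, $X_{k+1}=X_k-h\mathcal G(X_k,\omega_{k+1})+\sqrt{2h}\,\xi_{k+1}$, where the $\xi_k$ are independent standard Gaussians.

**Proposition 2.7.** Let $2\le q\le4$ and $\kappa\ge C$. There are a potential on $\mathbb R^2$ and bounded noises satisfying Assumptions 1.1–1.2, with $\sigma_q$ arbitrarily large, for which the invariant law of SGLD satisfies
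$$\liminf_{h\to0}\frac{\sqrt m\,W_1(\pi_h^{\rm SGLD},\pi)}h\ \ge\ c\,\frac{\kappa^{2/q-1/2}}{\log\kappa}\,\sigma_q^2.$$

Thus the term $h\sigma_4^2/2$ of Paulin and Whalley (2026b) cannot be replaced by $C_qh\sigma_q^2$ for any $q<4$. This fails even in $W_1$, and even when $h\to0$ with the noise fixed.

At low friction the polynomial loss disappears from the bias of smooth observables. Call $V$ and $f$ *regular* if they are smooth and every derivative of $\nabla V$ and of $f$ of positive order is bounded.

**Proposition 2.8.** Suppose that Assumptions 1.1–1.2 hold, $V$ and $f$ are regular, and $f$ is 1-Lipschitz. Suppose also that $R$ is bounded and $\Sigma$ is smooth with bounded derivatives. For $\gamma=\sqrt m$ and small $h$, SG-UBU has an invariant law, and any choice of invariant laws satisfies
$$\lim_{h\to0}\frac{|\pi_h(f)-\pi(f)|}h\ \le\ C\,\frac{\sigma_2^2}{\gamma\sqrt m}\,\log^{3/2}(e+\Lambda).$$

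## 3 Examples

Let
$$\psi(t)=\frac1{1+e^{-t}},\qquad\bar\psi=1-\psi,\qquad\ell=-\log\psi,$$
so that $\ell'=-\bar\psi$ and $\ell''=\psi\bar\psi\le1/4$. Let $\phi$ solve the overdamped Poisson equation
$$-\mathcal L_0\phi=\bar f,\qquad\mathcal L_0=\Delta-\nabla V\cdot\nabla.$$
In both examples $m=1$ and $f(x)=x_1$.

### 3.1 Bayesian logistic regression with three observations

For $\lambda\ge1$ and $b,\theta\in(0,1/2]$, take the covariates
$$a_0=\lambda(0,1),\qquad a_1=b\lambda(\theta,1),\qquad a_2=b^{-1}\lambda(-\theta,1),$$
and set
$$V(x)=\tfrac12\|x\|^2+U(x),\qquad U(x)=\sum_{i=0}^2\ell(a_i\cdot x).$$
The stochastic gradient treats the prior and observations 1 and 2 exactly. It includes observation 0 with probability $\rho$ and weight $1/\rho$. With $\chi(x)=\bar\psi(\lambda x_2)$ and $\tau^2=\lambda^2(1-\rho)/\rho$,
$$\Sigma=\tau^2\chi^2e_2e_2^\top,\qquad\sigma_2^2=\tau^2\pi(\chi^2),\qquad\mathbb E\|D_xR\|_{\rm op}^2\le\frac{\tau^2\lambda^2}{16}.\tag{5}$$
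Varying $\rho$ gives every value of $\sigma_2>0$.

**Proposition 3.1.** There are universal $b,\theta_0,\lambda_0$ such that the following holds for $\lambda\ge\lambda_0$ and $\theta=\theta_0/\log\lambda$. We have $I_2\preceq\nabla^2V\preceq C\lambda^2I_2$ and $\pi(\chi^2)\ge c\lambda^{-2}$. Moreover, for $\gamma\ge C\lambda$,
$$\min\Big\{\Big|\int\chi^2\partial_{22}\phi\,d\pi\Big|,\ \gamma\Big|\int\chi^2M_{22}\,d\pi\Big|\Big\}\ \ge\ c\,\frac\lambda{\log\lambda}\,\pi(\chi^2).$$

Informally, $\pi$ is a Gaussian confined to the nearly flat wedge $\{x_2>\theta|x_1|\}$, and observation 0 matters only at the tip. The two sides of the wedge differ in steepness, so they convert centred vertical kicks into a horizontal push. Because the corner is nearly flat, the walls do not undo that push.

The construction is motivated by corner singularities of the Neumann problem. On convex domains, second derivatives are controlled in $L^2$ but in general not in $L^r$ for $r>2$ (Grisvard, 1985; Adolfsson and Jerison, 1994). Our proof does not use those results.

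### 3.2 Bayesian logistic regression with one observation

On $\mathbb R$, let $V(x)=\frac12(x-\lambda)^2+\ell(\lambda x)$, and subsample the single observation in the same way. Then (5) holds with $\chi(x)=\bar\psi(\lambda x)$ and $\Sigma=\tau^2\chi^2$.

**Proposition 3.2.** For $\lambda\ge C$, we have $1\le V''\le\lambda^2$ and $\pi(\chi^2)\ge c\lambda^{-1}e^{-\lambda^2/2}$. If also $\gamma\ge C\lambda$, then
$$\gamma\int\chi^2M\,d\pi\ge c\lambda\,\pi(\chi^2).$$

No logarithm is lost here, but the noise is concentrated on an exponentially rare set.

## 4 Conclusion

For friction $\gamma\ge\sqrt{8L}$ and $d\ge2$, we have determined the worst-case first-order $W_1$ bias of SG-UBU in terms of $m,L,\gamma,\sigma_2$ and $C_G$, up to one logarithm. The factor $\sqrt\kappa$ is necessary in general. Under a bound on the Jacobian variance it can be reduced to $K$, but not to any smaller power of $K$.

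The loss is caused by state dependence of the noise. Indeed, Lemma A.1(ii) gives $\mathsf B\le\|\sigma^2\|_{L^2(\pi)}/(4\gamma\sqrt m)$, so a uniform variance bound removes it.

Our bounds concern the limit $h\to0$ for a fixed target and noise. This suffices to rule out improvements of non-asymptotic bounds, but Theorem 2.3 is not itself such a bound. The lower bounds apply to the stated schemes rather than to all algorithms. We do not know whether some logarithmic loss is unavoidable in Theorem 2.2 when $\Lambda$ is polynomial in $\kappa$.

## Appendix A. Estimates for the Poisson equation

Multiplying position and time by $\sqrt m$ maps
$$(m,L,\gamma,h,\sigma_q^2,C_G)\mapsto(1,\ \kappa,\ \gamma/\sqrt m,\ h\sqrt m,\ \sigma_q^2/m,\ C_G/m^2),$$
and leaves $\Lambda$ and $\mathsf B$ unchanged. We therefore take $m=1$ in all the appendices. We write $\|\cdot\|_r$ for the $L^r$ norm under $\pi$ or $\overline\pi$, with the Frobenius norm on matrices and tensors. For a symmetric matrix field $S(x)$, put
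$$H_S(x,v)=(vv^\top-I_d):S(x),\qquad\operatorname{div}_\pi S=\operatorname{div}S-S\nabla V.$$

### A.1 First derivatives and regularity

Following Cheng et al. (2018), use the coordinates $(x,y)$ with $y=x+2v/\gamma$. Let $D=(D_x,D_y)$ be the gradient in these coordinates, so that $\nabla_x=D_x+D_y$ and $\nabla_v=\frac2\gamma D_y$. The drift of (1) has Jacobian
$$J=\begin{pmatrix}-\frac\gamma2I_d&\frac\gamma2I_d\\ \frac\gamma2I_d-\frac2\gamma\nabla^2V&-\frac\gamma2I_d\end{pmatrix}.$$
Its symmetric part has eigenvalues $-\nu/\gamma$ and $-\gamma+\nu/\gamma$, where $\nu\in[1,\kappa]$ runs over the eigenvalues of $\nabla^2V$. All of them are at most $-1/\gamma$. Hence $\|DQ_tf\|\le e^{-t/\gamma}$, and
$$\|Du\|\le\gamma,\qquad\|\nabla_xu\|\le\sqrt2\,\gamma,\qquad\|\nabla_vu\|\le2.\tag{6}$$
Likewise the overdamped flow contracts at rate one, so $\|\nabla\phi\|\le1$.

Suppose that $V$ and $f$ are regular. Each higher derivative of the flow solves the same contracting linear equation, with a source made of products of at least two lower derivatives. By induction, all of them decay exponentially. Thus $u$ and $\phi$ are smooth, their derivatives of positive order are bounded, and $-\mathcal Lu=\bar f$. This justifies the integrations by parts below.

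Differentiating the equation for $\phi$ gives $-\mathcal L_0\nabla\phi+\nabla^2V\nabla\phi=\nabla f$. Testing against $\nabla\phi$, we obtain
$$\|\nabla^2\phi\|_2^2+\|\nabla\phi\|_2^2\le\int\nabla f\cdot\nabla\phi\,d\pi.\tag{7}$$
In particular $\|\nabla^2\phi\|_2\le1/2$.

Next define $\tilde u=u-\gamma\phi-v\cdot\nabla\phi$. This is the usual overdamped corrector; compare Hairer and Pavliotis (2004). A direct calculation gives $-\mathcal L\tilde u=H_{\nabla^2\phi}$. Testing against $\tilde u$ yields
$$\gamma\|\nabla_v\tilde u\|_2^2=\int\nabla_v\tilde u\cdot(\nabla^2\phi\,v)\,d\overline\pi,$$
and therefore
$$\|\nabla_v\tilde u\|_2\le\|\nabla^2\phi\|_2/\gamma.\tag{8}$$

### A.2 Second derivatives

**Lemma A.1.** Under Assumption 1.1, for $\gamma\ge\sqrt{8\kappa}$ and 1-Lipschitz $f$:

(i) $\sup_x\|M(x)\|_{\rm op}\le30\sqrt\kappa/\gamma$.

(ii) $\|M\|_2\le1/(2\gamma)$.

(iii) $\|\chi M\|_2\le\frac2\gamma(\|\chi\|_2+2\|\nabla\chi\|_2)$ for every Lipschitz function $\chi(x)$. For regular $V$ and $f$, the same bound holds for $\|\chi\nabla_v^2u\|_2$.

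*Proof.* We may assume that $V$ and $f$ are regular. Indeed, symmetric mollification preserves the hypotheses and approximates $V$, $\nabla V$ and $f$ uniformly. In
$$M=\int_0^\infty\mathbb E_v[(vv^\top-I_d)Q_tf]\,dt,$$
the integrands converge by Grönwall's inequality and are bounded by a fixed multiple of $e^{-t/\gamma}$. So $M$ converges pointwise and boundedly, and all three bounds pass to the limit.

(i) We use a coupling by change of measure, as in Guillin and Wang (2012). Fix $t>0$ and a unit vector $e$, and put
$$\xi(s)=\gamma^{-1}(1-e^{-\gamma s})(1-s/t)^2.$$
Then $\xi(0)=\xi(t)=\xi'(t)=0$ and $\xi'(0)=1$. On $[0,t]$ we also have $|\xi|\le1/\gamma$ and $|\xi''+\gamma\xi'|\le4/t$.

The process $(x_s+\delta\xi(s)e,\ v_s+\delta\xi'(s)e)$ starts with its velocity shifted by $\delta e$ and agrees with the original process at time $t$. It solves (1) after adding to $W$ an adapted drift of size at most $|\delta|(4/t+\alpha)/\sqrt{2\gamma}$, where $\alpha=\kappa/\gamma$. Girsanov's theorem and Pinsker's inequality give, for bounded $F$,
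$$\|\nabla_vQ_tF\|\le\frac{4t^{-1/2}+\alpha t^{1/2}}{\sqrt{2\gamma}}\,\sup|F|.\tag{9}$$

Differentiating $-\mathcal Lu=\bar f$ gives
$$(\gamma-\mathcal L)\nabla_vu=\nabla_xu,\qquad(\alpha-\mathcal L)\nabla_xu=F:=\alpha\nabla_xu+\nabla f-\nabla^2V\,\nabla_vu.$$
By (6), $\|F\|\le9\kappa/2$. Inverting the two resolvents,
$$\nabla_vu=\int_0^\infty\frac{e^{-\alpha t}-e^{-\gamma t}}{\gamma-\alpha}\,Q_tF\,dt.$$
Apply (9) to each unit projection of $F$, and use $\alpha\le\gamma/8$. This gives
$$\|\nabla_v^2u\|_{\rm op}\le\frac8{7\gamma}\cdot\frac{9\kappa}2\cdot\frac{9\,\Gamma(1/2)}{2\sqrt{2\gamma\alpha}}\le\frac{30\sqrt\kappa}\gamma.$$

(ii) We have $M=\mathbb E_v[\nabla_v\tilde u\,v^\top]$. Bessel's inequality gives $\|M\|_2\le\|\nabla_v\tilde u\|_2$. Now apply (8) and $\|\nabla^2\phi\|_2\le1/2$.

(iii) We use a twisted Bochner identity, in the spirit of Baudoin (2017). With $F=\frac12\|Du\|^2$,
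$$\mathcal LF=\gamma\|\nabla_vDu\|_F^2-Du\cdot J^\top Du-Du\cdot Df\ \ge\ \gamma\|\nabla_vDu\|_F^2-\gamma.$$
Let $A=\|\chi\nabla_vDu\|_2$. Multiplying by $\chi^2$ and integrating gives
$$\gamma A^2-\gamma\|\chi\|_2^2\le\int\chi^2\mathcal LF\,d\overline\pi=-\int\nabla(\chi^2)\cdot\nabla_vF\,d\overline\pi\le2\gamma A\|\nabla\chi\|_2.$$
Hence $A\le\|\chi\|_2+2\|\nabla\chi\|_2$. Since $\nabla_v^2u=\frac2\gamma\nabla_vD_yu$, the claim for $\nabla_v^2u$ follows. Jensen's inequality gives it for $M$. ∎

The next lemma transfers lower bounds from $\phi$ to $u$.

**Lemma A.2.** Let $V$ and $f$ be regular, and let $S$ be a bounded, smooth, symmetric matrix field with bounded derivatives. Put $N_k=H_{\partial_kS}+2(\operatorname{div}_\pi S)_k$. Then
$$\gamma\int S:M\,d\pi-\int S:\nabla^2\phi\,d\pi=-\frac12\int\nabla_v\tilde u\cdot N\,d\overline\pi.\tag{10}$$
The right side has absolute value at most $\gamma^{-1}\|\nabla^2\phi\|_2\,(\|\nabla S\|_2+\|\operatorname{div}_\pi S\|_2)$.

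*Proof.* Write $\mathcal L=\mathcal T+\gamma(\Delta_v-v\cdot\nabla_v)$, where $\mathcal T=v\cdot\nabla_x-\nabla V\cdot\nabla_v$ is antisymmetric in $L^2(\overline\pi)$. The operator $\Delta_v-v\cdot\nabla_v$ is symmetric and maps $H_S$ to $-2H_S$. Since $\mathbb E_vH_S=0$, testing $-\mathcal Lu=\bar f$ against $H_S$ gives
$$2\gamma\int S:M\,d\pi=-\int u\,\mathcal TH_S\,d\overline\pi.$$
Direct differentiation shows that $\mathcal TH_S=v\cdot N-\operatorname{div}_vN$. The right side is therefore $-\int\nabla_vu\cdot N\,d\overline\pi$. Substitute $\nabla_vu=\nabla\phi+\nabla_v\tilde u$ and use
$$\int\nabla\phi\cdot N\,d\overline\pi=-2\int S:\nabla^2\phi\,d\pi$$
to obtain (10). The bound follows from (8) and $\|N\|_2^2=2\|\nabla S\|_2^2+4\|\operatorname{div}_\pi S\|_2^2$. ∎

### A.3 Proof of Theorem 2.3

Since $\Sigma\succeq0$, we have $|\beta(f)|\le\frac12\int\sigma^2\|M\|_{\rm op}\,d\pi$. Lemma A.1(i) gives the first bound.

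For $t>0$ let $\chi=(\sigma-t)_+$. Then $\|\chi\|_2\le\sigma_2$, and Markov's inequality gives
$$\|\nabla\chi\|_2^2\le C_G\,\pi(\sigma>t)\le C_G\sigma_2^2/t^2.$$
Also $\sigma^2\le2(\sigma\wedge t)^2+2\chi^2$. By Cauchy–Schwarz and Lemma A.1(ii)–(iii),
$$|\beta(f)|\le t\sigma_2\|M\|_2+\sigma_2\|\chi M\|_2\le\frac1\gamma\Big(\frac{t\sigma_2}2+2\sigma_2^2+\frac{4\sqrt{C_G}\,\sigma_2^2}t\Big).$$
Choose $t^2=8\sigma_2\sqrt{C_G}$, or let $t\to0$ if $C_G=0$. The right side becomes $\sigma_2^2(2+2\sqrt2\,\Lambda^{1/4})/\gamma$. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Proposition 3.1

We first magnify the tip of the wedge and show that a model integral there is nonzero. We then prove that $\partial_1\phi$ is close to one at the tip, which reduces the overdamped bias to the model integral. Lemma A.2 gives the kinetic bound.

**Step 1: rescaling.** On the cone $x_2\ge|x_1|$ we have $e^{-U}\ge1/8$. Hence $Z=\int e^{-V}dx$ lies between two positive universal constants, and $\pi$ is bounded by a universal multiple of the standard Gaussian. In the variables $(s,t)=(\lambda\theta x_1,\lambda x_2)$,
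$$\pi(dx)=\mu\,e^{-\|x\|^2/2}\,p(s,t)\,ds\,dt,\qquad\mu=\frac1{Z\lambda^2\theta},$$
where
$$p(s,t)=\psi(t)\,\psi(b(t+s))\,\psi((t-s)/b).$$
The product of the last two factors is at most $e^{b(t-|s|)}$. Since $b\le1/2$,
$$\bar\psi(t)\,p(s,t)\le e^{-|t|/2-b|s|}.\tag{11}$$
We will also use the elementary bounds
$$\int_t^\infty\bar\psi(r)^2dr\le2(1+|t|)\bar\psi(t),\qquad\int_t^\infty|r|\,\bar\psi(r)^2dr\le C(1+t^2)\bar\psi(t).\tag{12}$$

**Step 2: the model integral.** Define $k=k_1-k_2$, where
$$k_1(s,t)=b^2\int_t^\infty\bar\psi(r)^2\ell''(b(r+s))\,dr,\qquad k_2(s,t)=b^{-2}\int_t^\infty\bar\psi(r)^2\ell''\Big(\frac{r-s}b\Big)dr.$$
By (11) and (12),
$$\iint k_1p\le\frac{b^2}2\iint(1+|t|)\,e^{-|t|/2-b|s|}\,ds\,dt=12b.$$
For $k_2$, restrict the triple integral to $s\in[0,1]$, $t\in[s-b,s]$ and $r\in[s,s+b]$. This region has volume $b^2$, so
$$\iint k_2p\ge c_0:=\bar\psi(2)^2\,\ell''(1)\,\psi(-1)^3>0.$$
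Fix $b=c_0/24$. Then
$$\iint kp\le-c_0/2.\tag{13}$$
The function $|k|p$ is bounded and integrable. Fix $T\ge1$ such that its integral outside $[-T,T]^2$ is at most $c_0/16$.

Both $b$ and $T$ are now universal, and $\nabla^2V\preceq C\lambda^2I_2$ follows from $\ell''\le1/4$. Limits below are taken as $\lambda\to\infty$ with $\theta_0$ fixed, so that $\lambda\theta\to\infty$. By (11) and dominated convergence, $\pi(\chi^2)/\mu\to\iint\bar\psi^2p$. Thus
$$\pi(\chi^2)\asymp\mu\ge c\lambda^{-2}\tag{14}$$
for large $\lambda$.

**Step 3: $\partial_1\phi$ is close to one at the tip.** Put $w=\nabla\phi$. The Poisson equation gives $\int w_1\,d\pi=\operatorname{Var}_\pi(x_1)$. Hence (7) and integration by parts imply
$$\|\nabla w\|_2^2+\|w-e_1\|_2^2\le1-\operatorname{Var}_\pi(x_1)=\pi(x_1\partial_1U)+\pi(\partial_1U)^2.$$
The choice of covariates gives $|\partial_1U|\le-\theta\,\partial_2U$. Integration by parts in $x_2$ gives $\pi(-g(x_1)\partial_2U)=\pi(g(x_1)x_2)$ for $g=1$ and $g=|\cdot|$. Therefore
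$$\|\nabla w\|_2^2+\|w-e_1\|_2^2\le\theta\,\pi(|x_1|x_2)+\theta^2\pi(x_2)^2\le C\theta.\tag{15}$$

Consider the two sets in the $x$-plane
$$E=\{|s|\le T,\ |t|\le T\},\qquad\Omega=\{|x_1|\le1,\ \ 0\le x_2-\theta|x_1|+2T/\lambda\le1\}.$$
For large $\lambda$, we have $E\subset\Omega$, and the area of $E$ satisfies $|E|\ge\lambda^{-2}$. On $\Omega$, each $a_i\cdot x$ is at least $-2T/b$, so the density of $\pi$ is at least $c$ there. By (15), $\|1-w_1\|_{H^1(\Omega)}\le C\sqrt\theta$ with respect to Lebesgue measure.

On a fixed rectangle in the plane, $\|F\|_{L^r}\le C\sqrt r\,\|F\|_{H^1}$ for every $r\ge2$ (Trudinger, 1967). The same holds on $\Omega$, because the map $x\mapsto(x_1,\,x_2-\theta|x_1|+2T/\lambda)$ sends it onto $[-1,1]\times[0,1]$, preserves area, and is 2-bi-Lipschitz. Taking $r=\log\lambda$,
$$\frac1{|E|}\int_E|1-w_1|\,dx\le|E|^{-1/r}\|1-w_1\|_{L^r(\Omega)}\le C\sqrt{\theta\log\lambda}=C\sqrt{\theta_0}.$$
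Here $C$ does not depend on $\theta_0$. Outside $E$ we use $|1-w_1|\le2$. For a sufficiently small universal $\theta_0$, which we now fix,
$$\iint|1-w_1|\,|k|\,p\,ds\,dt\le\frac{c_0}8+C\sqrt{\theta_0}\le\frac{c_0}4.\tag{16}$$

**Step 4: the overdamped bound.** Let $\mathcal I=\int\chi^2\partial_2w_2\,d\pi$, and define
$$\zeta(x)=\chi(x)^2+\int_{x_2}^\infty\bar\psi(\lambda y)^2\,\partial_2V(x_1,y)\,dy.$$
Then
$$\partial_2\zeta=\partial_2(\chi^2)-\chi^2\partial_2V,\qquad\partial_1\zeta=\lambda\theta\,k(s,t).$$
Integrate by parts in $x_2$, and then use the Poisson equation in the form $\int w\cdot\nabla\zeta\,d\pi=\int\bar f\zeta\,d\pi$. This gives
$$\mathcal I=-\int w_2\,\partial_2\zeta\,d\pi=\int w_1\,\partial_1\zeta\,d\pi-\int\bar f\zeta\,d\pi.$$
Since $|\partial_2V|\le|x_2|+3\lambda/b$, (12) gives $|\zeta|\le C(1+t^2)\bar\psi(t)$. Also $|\bar f|\le|s|+C$. By (11), the last integral is $\mathcal O(\mu)$. Using (13), (16) and dominated convergence,
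$$\frac{\mathcal I}{\mu\lambda\theta}=\iint w_1\,k\,e^{-\|x\|^2/2}\,p\,ds\,dt+\mathcal O\Big(\frac1{\lambda\theta}\Big)\le-\frac{c_0}4+o(1).$$
For large $\lambda$ we conclude that $|\mathcal I|\ge c\mu\lambda\theta$. This is at least $c/\lambda$, and by (14) it is also at least $c\lambda\theta\,\pi(\chi^2)$.

**Step 5: the kinetic bound.** For $S=\chi^2e_2e_2^\top$, both $\|\nabla S\|$ and $\|\operatorname{div}_\pi S\|$ are at most $C\lambda(1+|t|)\chi^2$. By (11), their $L^2$ norms are at most $C\lambda\sqrt\mu\le C/\sqrt\theta$. By (15), $\|\nabla^2\phi\|_2\le C\sqrt\theta$. Lemma A.2 therefore gives
$$\Big|\gamma\int\chi^2M_{22}\,d\pi-\mathcal I\Big|\le\frac C\gamma.$$
This is at most $|\mathcal I|/2$ once $\gamma$ exceeds a large universal multiple of $\lambda$. ∎

### B.2 Proof of Proposition 3.2

The bound on $V''$ is immediate. Restricting the integral to $[0,1/\lambda]$ gives the bound on $\pi(\chi^2)$.

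In the variable $t=\lambda x$, the density of $\pi$ is proportional to $e^{-t^2/(2\lambda^2)}p(t)$, where now $p(t)=e^t\psi(t)$. The identity $\pi(V')=0$ gives $\pi(f)/\lambda=1+\pi(\chi)$. This tends to one, because $\pi\le4\,\mathcal N(\lambda,1)$. Hence, for fixed $t$ and $\lambda\to\infty$,
$$\phi'(x)=-e^{V(x)}\int_{-\infty}^x\bar fe^{-V}\ \longrightarrow\ W(t):=\frac1{p(t)}\int_{-\infty}^tp.$$
From $\phi''=V'\phi'-\bar f$ and $|\phi'|\le1$, we get
$$\phi''/\lambda\to1-(1+\bar\psi)W,\qquad|\phi''|/\lambda\le C(1+|t|).$$
The limit is strictly positive. Indeed, $p'/p=1+\bar\psi$ is strictly decreasing, so
$$p(t)=\int_{-\infty}^t(1+\bar\psi)\,p>(1+\bar\psi(t))\int_{-\infty}^tp.$$
The weight $\bar\psi^2p=\psi^2\bar\psi$ decays exponentially at both ends. Dominated convergence gives $\int\chi^2\phi''\,d\pi\ge c\lambda\,\pi(\chi^2)$ for large $\lambda$.

Averaging $-\mathcal Lu=\bar f$ over $v$ shows that $e^{-V}\mathbb E_v\partial_vu$ and $e^{-V}\phi'$ have the same derivative. Both vanish at infinity, so $\mathbb E_v\partial_v\tilde u=0$. With $S=\chi^2$, the right side of (10) thus reduces to
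$$-\int(v^2-1)\,\chi\chi'\,\partial_vu\,d\overline\pi=-\int v\,\chi\chi'\,\partial_v^2u\,d\overline\pi.$$
By Lemma A.1(iii) and $|\chi'|\le\lambda\chi$, its absolute value is at most $6\lambda^2\pi(\chi^2)/\gamma$. Taking $\gamma\ge C\lambda$ completes the proof. ∎

### B.3 Proof of Theorem 2.2

Adding independent Gaussian coordinates with exact gradients does not affect the original coordinates. It therefore suffices to work in dimension one or two.

If $K$ is bounded by a universal constant, take a one-dimensional standard Gaussian target with additive $\mathcal N(0,\sigma_2^2)$ noise. Then $\pi_h$ is a centred Gaussian with variance $1+h\sigma_2^2/(2\gamma)+\mathcal O(h^2)$ (Paulin and Whalley, 2026a, Lemma C.1). Hence $\mathsf B\ge c\sigma_2^2/\gamma$.

Otherwise use Section 3.1 with $\lambda=\delta K$, where $\delta$ is a small universal constant. Choose $\rho$ to give the prescribed $\sigma_2$. Since $K\le\sqrt\kappa$, we have $\nabla^2V\preceq\kappa I_2$, and every $\gamma\ge\sqrt{8\kappa}$ satisfies $\gamma\ge C\lambda$. Since $K$ is large, $\Lambda\ge1$. By (5) and Proposition 3.1,
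$$\mathbb E\|D_xR\|_{\rm op}^2\le\frac{\lambda^2\sigma_2^2}{16\,\pi(\chi^2)}\le C\delta^4(1+\Lambda)\sigma_2^2\le\Lambda\sigma_2^2=C_G.$$
So both assumptions hold. Propositions 2.1 and 3.1 now give
$$\mathsf B\ge|\beta(x_1)|=\frac{\tau^2}2\Big|\int\chi^2M_{22}\,d\pi\Big|\ge c\,\frac{\sigma_2^2}\gamma\,\frac\lambda{\log\lambda}.$$

If $\Lambda\ge e^\kappa$, then $K=\sqrt\kappa$. For large $K$, use Section 3.2 instead, with $\lambda=\delta\sqrt\kappa$. The Jacobian variance is at most $C\lambda^3e^{\lambda^2/2}\sigma_2^2\le e^\kappa\sigma_2^2\le C_G$. Proposition 3.2 gives $\mathsf B\ge c\sqrt\kappa\,\sigma_2^2/\gamma$. ∎

## Appendix C. Proof of Proposition 2.1

In this appendix, constants and rates of convergence may depend on $V$, $\mathcal G$ and $\gamma$, but not on $h$ or $f$. We place one derivative on the density of $\overline\pi$, so that only Lipschitz bounds on Poisson solutions are needed. Write $\mathcal F(t)=(1-e^{-\gamma t})/\gamma$, and let $P_h^0$ be the exact-gradient UBU kernel.

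**Step 1: a discrete Poisson equation.** For small $h$, the contraction recalled after (3) gives $\operatorname{Lip}(P_h^kf)\le Ce^{-ckh}$. Hence
$$u_h=h\sum_{k\ge0}\big(P_h^kf-\pi_h(f)\big)$$
is $C$-Lipschitz. Integrating $P_hu_h-u_h=h(\pi_h(f)-f)$ against $\overline\pi$ gives
$$h\big(\pi_h(f)-\pi(f)\big)=(\overline\pi P_h^0-\overline\pi)(u_h)+(\overline\pi P_h-\overline\pi P_h^0)(u_h).\tag{17}$$

**Step 2: the discretisation term.** Couple one UBU step with the stationary diffusion, using the same initial state and Brownian motion. Let $y$ be the position at which UBU evaluates the gradient. By variation of constants, the position and velocity errors have the form
$$\int_0^hg(h-s)\nabla V(x_s)\,ds-h\,g(h/2)\nabla V(y),$$
with $g=\mathcal F$ and $g(t)=e^{-\gamma t}$ respectively.

In $L^2$, $x_s=x_0+sv_0+\mathcal O(h^{3/2})$ and $y=x_0+\frac h2v_0+\mathcal O(h^{3/2})$. Since $\nabla^2V$ is bounded and continuous, dominated convergence gives
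$$\nabla V(x_s)=\nabla V(x_0)+s\nabla^2V(x_0)v_0+o(h)$$
in $L^2$, uniformly in $s\le h$. The same expansion holds for $\nabla V(y)$ with $s=h/2$. The midpoint rule is exact for affine functions, so both errors are $o(h^2)$ in $L^2$. The first term in (17) is therefore $o(h^2)$.

**Step 3: the noise term.** Start from $\overline\pi$. After the first half-step, the state has the law of $(x+\mathcal F(h/2)v'+\varsigma_h\xi,\ v')$. Here $x\sim\pi$ and the standard Gaussians $v',\xi$ are independent, and $\varsigma_h\to0$ (Paulin and Whalley, 2026a, Proposition A.1). After the exact-gradient kick, the density is
$$p_h(y,v)=\pi^{(h)}\big(y-\mathcal F(h/2)v'\big)\,\varphi(v'),\qquad v'=v+h\nabla V(y),$$
where $\pi^{(h)}=\pi*\mathcal N(0,\varsigma_h^2I_d)$ and $\varphi$ is the standard Gaussian density.

Let $p_0$ be the density of $\overline\pi$. Then $\nabla_vp_h\to\nabla_vp_0=-vp_0$ pointwise. Assumption 1.1 gives $\pi^{(h)}(x)+\|\nabla\pi^{(h)}(x)\|\le Ce^{-c\|x\|^2}$, so $\nabla_vp_h$ is dominated by a fixed Gaussian for small $h$. Since $\sigma$ is Lipschitz,
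$$\iint\sigma(y)^2\,\|\nabla_vp_h-\nabla_vp_0\|\,dy\,dv\to0.\tag{18}$$

Let $g_h$ be the result of applying the final half-step kernel to $u_h$. It is smooth and $C$-Lipschitz, and $|g_h-u_h|\le C\sqrt h\,(1+\|v\|)$. Apply Taylor's formula to $a\mapsto\int g_h(y,v+a)p_h(y,v)\,dv$ at $a=-hR(y,\omega)$. The linear term has mean zero, so the last term in (17) equals
$$-h^2\int_0^1(1-r)\,\mathbb E\iint\big(R\cdot\nabla_vg_h(y,v)\big)\big(R\cdot\nabla_vp_h(y,v+rhR)\big)\,dy\,dv\,dr.$$
By (18), replacing $p_h$ by $p_0$ costs $o(h^2)$. Removing the shift $rhR$ then costs at most
$$Ch^2\int\mathbb E\big[\|R\|^2\min\{1,h\|R\|\}\big]\,d\pi=o(h^2).$$
After Gaussian integration by parts, what remains is $\frac{h^2}2\int g_hH_\Sigma\,d\overline\pi$. Therefore
$$\frac{\pi_h(f)-\pi(f)}h=\frac12\int u_hH_\Sigma\,d\overline\pi+o(1).\tag{19}$$

**Step 4: passing from $u_h$ to $u$.** Couple SG-UBU synchronously with the stationary diffusion, and let $e_k$ be their $L^2$ distance at time $kh$. The UBU map is $(1+Ch)$-Lipschitz, and Step 2 bounds its local error. The gradient noise is centred given the past and the Brownian path. Hence
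$$e_{k+1}^2\le\big((1+Ch)e_k+Ch^2\big)^2+Ch^2(1+e_k^2),\qquad e_0=0.$$
It follows that $e_k\le C_T\sqrt h$ for $kh\le T$. Thus $\|P_h^{\lfloor t/h\rfloor}f-Q_tf\|_2\le C_T\sqrt h$ for $t\le T$.

The function $H_\Sigma$ belongs to $L^2(\overline\pi)$ and has mean zero. Its integrals against $P_h^{\lfloor t/h\rfloor}f$ and $Q_tf$ are therefore at most $Ce^{-ct}$ in absolute value, by the Lipschitz bounds. Consequently
$$\Big|\int(u_h-u)H_\Sigma\,d\overline\pi\Big|\le C_T\sqrt h+Ce^{-cT}.$$
Let $h\to0$ and then $T\to\infty$ in (19). The limit is $\frac12\int uH_\Sigma\,d\overline\pi=\beta(f)$, uniformly in $f$. Kantorovich–Rubinstein duality gives the formula for $\mathsf B$. ∎

## Appendix D. Proofs of the remaining results

### D.1 Proof of Corollary 2.5

Let $r=q/(q-2)\in[2,\infty]$. Interpolating between Lemma A.1(i) and (ii) bounds the $L^r$ norm of $\|M\|_{\rm op}$ by $30\kappa^{2/q-1/2}/\gamma$. Hölder's inequality and $\|\sigma^2\|_{q/2}\le\sigma_q^2$ give the upper bound.

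For large $\kappa$, use Section 3.1 with $\lambda=\delta\sqrt\kappa$ and $\rho=1/2$, so that $\|R\|=\lambda\chi$. Since $\chi\le1$,
$$\sigma_2^2/\sigma_q^2\ge\pi(\chi^2)^{1-2/q}\ge c\lambda^{4/q-2}.\tag{20}$$
Proposition 3.1 gives $\gamma\mathsf B\ge c\sigma_q^2\lambda^{4/q-1}/\log\lambda$. For bounded $\kappa$, use the Gaussian example of Section B.3, for which $\sigma_q^2\le\sqrt3\,\sigma_2^2$. ∎

### D.2 Proof of Corollary 2.6

Write $h=h_\varepsilon$ and $n=n_\varepsilon$. Letting the iteration number tend to infinity shows that $W_1(\pi_h,\pi)\le\varepsilon$ for every pair in the class.

Take a standard Gaussian target, with and without additive $\mathcal N(0,\sigma_2^2)$ noise in the first coordinate. Both stationary laws are Gaussian, and both variances of $x_1$ must tend to one. These variances differ by at least $h^2\mathcal F(h/2)^2\sigma_2^2$, which is the contribution of the most recent kick. So $h\to0$. Applying Proposition 2.1 to the pair in Theorem 2.2 now gives $h\le(1+o(1))\varepsilon/\mathsf B$.

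For the Gaussian target, the mean of $(x_1,v_1)$ evolves by a matrix
$$A_h=I_2+h\begin{pmatrix}0&1\\-1&-\gamma\end{pmatrix}+\mathcal O(h^2).$$
Let $r_1<r_2$ be the roots of $r^2-\gamma r+1$, so that $0<r_1\le2/\gamma$. The eigenvalues of $A_h$ are $\nu_i=1-r_ih+\mathcal O(h^2)$, and
$$(A_h^n)_{11}=c_h\nu_1^n+(1-c_h)\nu_2^n,\qquad c_h\to\frac{r_2}{r_2-r_1}>1.$$
For small $h$, this is at least $\nu_1^n\ge e^{-3nh/\gamma}$. If the initial position is translated by the first unit vector, it must be at most $\varepsilon$. Hence
$$n\ge\frac{\gamma}{3h}\log\frac1\varepsilon\ge(1-o(1))\,\frac{\gamma\mathsf B}{3\varepsilon}\log\frac1\varepsilon.\qquad∎$$

### D.3 Proofs of Propositions 2.7 and 2.8

Both proofs concern regular potentials and bounded noise, so the expansion method of Talay and Tubaro (1990) applies. Let $\mathcal S$ be the class of smooth functions whose derivatives all have polynomial growth.

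The overdamped Poisson equation is solvable in $\mathcal S$, by the flow estimates of Section A.1. The kinetic one is solvable in $\mathcal S$ for every $\gamma>0$ by Talay (2002, Theorem 3.1). For the present potentials and $F\in\mathcal S$, that theorem bounds $Q_tF-\overline\pi(F)$, and each of its derivatives, by a polynomial times a decaying exponential in $t$.

To bound moments, translate the minimiser of $V$ to zero. Use $\mathcal H=1+\|x\|^2$ for SGLD and
$$\mathcal H=1+V(x)-V(0)+\tfrac12\|v\|^2+\tfrac\gamma2x\cdot v+\tfrac{\gamma^2}4\|x\|^2$$
for SG-UBU. In the latter case, the derivative of $\mathcal H$ along the drift is $-\frac\gamma2(\|v\|^2+x\cdot\nabla V)$. In both cases this derivative is at most $-c\mathcal H+C$, with constants depending on the instance. Second-order Taylor expansion then gives, for every integer $j\ge1$ and small $h$,
$$P_h\mathcal H^j\le(1-ch)\mathcal H^j+C_j\big(h\mathcal H^{j-1}+h^2\mathcal H^j\big)\le(1-ch/2)\mathcal H^j+C_j'h.$$
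The kernels are Feller, so invariant laws exist. Each of their moments stays bounded as $h\to0$.

For $F\in\mathcal S$, Taylor expansion gives $P_hF=F+h\mathcal AF+h^2\mathcal A_2F$, up to $h^3$ times a polynomial. The operators are as follows.

- For SG-UBU, $\mathcal A=\mathcal L$ and $\mathcal A_2=\frac12\mathcal L^2+\frac12\Sigma:\nabla_v^2$.
- For SGLD, $\mathcal A=\mathcal L_0$, and $\mathcal A_2$ is $\frac12\Sigma:\nabla^2$ plus an operator that does not depend on the noise.

Take $F$ to be the Poisson solution for $f$, and integrate against the invariant law of the chain. The bias equals $h$ times the average of $\mathcal A_2F$ under that law, up to $\mathcal O(h^2)$. The same identity with $\mathcal A_2F$ in place of $f$ shows that this average converges to its value under the target.

The bias divided by $h$ therefore converges to $\beta(f)$ for SG-UBU. For SGLD it converges to $\beta_0+\frac12\int\Sigma:\nabla^2\phi\,d\pi$, where $\beta_0$ does not depend on the noise.

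*Proof of Proposition 2.7.* For SGLD, the reduction to $m=1$ replaces $h$ by $mh$ and preserves $h\sigma_q^2$. Take the example of Section D.1 and multiply $R$ by a large constant. By Proposition 3.1 and (20),
$$\Big|\int\Sigma:\nabla^2\phi\,d\pi\Big|\ge c\,\frac{\kappa^{2/q-1/2}}{\log\kappa}\,\sigma_q^2.$$
This dominates $|\beta_0|$ once the multiplier is large enough. ∎

*Proof of Proposition 2.8.* Here $\gamma=m=1$, and constants are again universal. Under Assumption 1.1, Cao et al. (2023, Theorem 1) give $\|Q_t-\overline\pi\|_{L^2\to L^2}\le Ce^{-ct}$. The same operator has norm at most 2 on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^r$ is at most $Ce^{-2ct/r}$ for $r\ge2$.

Gaussian concentration for strongly log-concave measures gives $\|\bar f\|_r\le C\sqrt r$ and $\|\sigma^2\|_2\le C\sigma_2^2(1+\Lambda)$. Hence $\|u\|_r\le Cr^{3/2}$. Bessel's inequality gives $\|M(x)\|_F^2\le2\,\mathbb E_vu(x,v)^2$. By Hölder's inequality,
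$$|\beta(f)|\le C\|u\|_r\,\|\sigma^2\|_1^{1-2/r}\,\|\sigma^2\|_2^{2/r}\le Cr^{3/2}\sigma_2^2(1+\Lambda)^{2/r}.$$
Choose $r=2\log(e+\Lambda)$. ∎
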